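\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{When Nearest Neighbour Filtering Beats Sparse Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The kSSC algorithm approximates Sparse Subspace Clustering (SSC) by representing each point with its $k$ nearest neighbours only. We ask which $k$ is the most accurate when computation is free. For noise free random data on high dimensional subspaces that share orthonormal basis vectors, we find the exact threshold beyond which every $k$ produces false connections or no representation at all. The smallest neighbourhood that spans the point attains this threshold, and SSC does strictly worse. For two subspaces sharing a fraction $\gamma$ of their basis we find the threshold for each $k$. As $\gamma\to1$, SSC needs $(1+o(1))e^{\gamma/(1-\gamma)}$ times as many points as the best filter. Moreover success is not monotone in $k$: in ambient dimension $D$, kSSC can succeed at $k=D$, fail at $k=1.5D$ and succeed again at $k=2D$. For independent random subspaces we show that kSSC tolerates asymptotically $e$ times as many subspaces as SSC.
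\end{abstract}
\end{frontmatter}

\section{Introduction}

Many large datasets are well described by a union of subspaces, and subspace clustering is the task of finding which points lie on which subspace. Let $x_1,\dots,x_N\in\Real^D$ be unit vectors drawn from subspaces $S_1,\dots,S_L$. Sparse Subspace Clustering (SSC) \cite{EV} writes each point as the combination of the others with least $\ell_1$ norm, in the hope that only points from the same subspace are used.

To reduce the cost, Tierney, Guo and Gao \cite{TGG} proposed kSSC, which offers a point $x$ only the set $\Omega_k$ of its $k$ nearest neighbours. We study its noise free form
\begin{equation}\label{kssc}
\min_z\|z\|_1\quad\text{s.t.}\quad x=\sum_{j\in\Omega_k}z_jx_j,
\end{equation}
which, when feasible, is the limit of their relaxed objective as the penalty parameter tends to zero. Since signs are irrelevant to subspaces, neighbours are ranked by $|\ip{x}{x_j}|$. Taking $k\ge N-1$ gives SSC. We say that kSSC \emph{succeeds} if \eqref{kssc} is feasible and every minimiser uses only points from the subspace of $x$. It \emph{fails} if there is no minimiser of this kind.

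The filter was designed to lose as little accuracy as possible. Yet in the face clustering experiment of \cite{TGG} it gained accuracy. This suggests a question that appears not to have been studied:
\begin{quote}
\emph{If running time is of no concern, which $k$ is best?}
\end{quote}
There are two competing effects. A small $k$ admits few points from other subspaces. A large $k$ gives the correct subspace a cheaper representation, which the other points find harder to improve.

{\bf Our Contributions:} We answer the question in the model used for the subspace intersection experiments of \cite{SC,HB,TGG}, extended to any fixed number of subspaces. The best choice is $k_{\min}$, the least $k$ for which \eqref{kssc} is feasible. Section \ref{background} reviews related work and Section \ref{main} states the two central theorems. Section \ref{effects} measures the gain over SSC, both in this model and for independent random subspaces, and shows that success is not monotone in $k$. Section \ref{conclusion} concludes. The proofs are in the appendices.

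\section{Background and Related Work}\label{background}

Soltanolkotabi and Cand\`es \cite{SC} introduced the dual certificate analysis of SSC on which we build. With $\rho d$ random points on each $d$-dimensional subspace, they prove success when the normalised affinity between subspaces is $O(\sqrt{\log\rho}/\log N)$. For independent random subspaces they require $d/D=O(\log\rho/\log N)$. Noisy versions are given in \cite{SEC,WX}. For fixed $\rho$ these conditions force the affinity to zero, whereas it stays constant here. They are also only sufficient, so they cannot rank two methods. Kaba et al.\ \cite{Kaba} give a necessary and sufficient condition, but it is a deterministic property of the data rather than a threshold.

The analyses of nearest neighbour methods in \cite{HB,HAB,TGG} rest on showing that \emph{all} selected neighbours are correct. In our setting a positive fraction of them are wrong. The rule $k_{\min}$ is due to Heckel, Agustsson and B\"olcskei \cite{HAB}, who use it for thresholding-based clustering.

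Hardt and Moitra \cite{HM} observed that among $D$ generic points only inliers can take part in a linear dependence. This recovers a subspace when the inlier fraction exceeds $d/D$, a threshold shared by Tyler's estimator \cite{LZ}. Our success proofs for $k_{\min}$ and $k=D$ apply their observation to a neighbourhood. The main work of this paper is the converse, that $\ell_1$ minimisation over a larger neighbourhood never does better.

For this we use Gordon's comparison theorem \cite{Gordon}, its two-sided convex form \cite{Stojnic,TOH} and the extension to several Gaussian blocks \cite{ABGVH}. Lemma \ref{dual} is a filtered relative of known results on random linear programs \cite{Stojnic2,BOT}. We also prove an inequality for the Gaussian measure of dilations of a union of two slabs. It points in the opposite direction to the S-inequality for symmetric convex sets \cite{LO}.

\section{Optimal Nearest Neighbour Filtering}\label{main}

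Each $S_\ell$ carries $N_\ell$ independent points, uniform on its unit sphere. We follow one data point $x\in S_1$. The other points of $S_1$ are called \emph{true} and the rest \emph{false}. The number $L$ is fixed, $d=\dim S_1\to\infty$ and $N_\ell/d\to\rho_\ell\in(0,\infty)$, with $\rho=\rho_1>1$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-O(d^{-A})$ for every $A$. Such statements survive a union bound over all data points.

In the \emph{shared basis model}, $S_\ell$ is spanned by the members of a fixed orthonormal basis indexed by a set $E_\ell$. For $\ell\ge2$ and nonempty $I\subseteq\{2,\dots,L\}$ we assume
\[
\frac{|E_\ell\cap E_1|}{|E_\ell|}\to\gamma_\ell\in(0,1),\qquad
\frac1d\Big|\bigcup_{\ell\in I}E_\ell\setminus E_1\Big|\to c_I\in(0,\infty).
\]
Uniformly distributed outliers are included by taking $S_\ell=\Real^D$.

Let $\xi,G$ be independent standard Gaussians and $\Psi(a)=\Prob(|G|>a)$. Define $\tau$, $q$ and $\kappa$ by
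\[
\Psi(\tau)=\frac1\rho,\qquad q(\gamma)=\Psi\Big(\frac{\tau}{\sqrt\gamma}\Big),\qquad
\kappa(\theta)=\rho\Psi(\theta)+\sum_{\ell\ge2}\rho_\ell\Psi\Big(\frac{\theta}{\sqrt{\gamma_\ell}}\Big).
\]
About $\kappa(\theta)d$ points have $|\ip{x}{x_j}|>\theta/\sqrt d$. About $\rho_\ell q(\gamma_\ell)d$ points of $S_\ell$ precede the $d$-th true neighbour.

\begin{thm}[The best filter]\label{best}
In the shared basis model:
\begin{itemize}
\item[(a)] If $\sum_{\ell\in I}\rho_\ell q(\gamma_\ell)<c_I$ for every $I$, then w.o.p.\ kSSC succeeds at $k_{\min}$. When $L=2$ and $S_1+S_2=\Real^D$, it also succeeds w.o.p.\ at $k=D$.
\item[(b)] If $\sum_{\ell\in I}\rho_\ell q(\gamma_\ell)>c_I$ for some $I$, then w.o.p.\ kSSC fails at every $k$ simultaneously.
\end{itemize}
\end{thm}

Thus $k_{\min}$, which needs no knowledge of the model, has the same threshold as an oracle that chooses $k$ after seeing the labels.

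Next we describe larger neighbourhoods. Put
\[
R_\theta(u,r,b)=\Big(\E\big[\mathbf 1_{\{|\xi|>\theta\}}(|u\xi+rG|-b)_+^2\big]\Big)^{1/2},\qquad R_\theta(u,r)=R_\theta(u,r,1).
\]
For $0\le\theta<\tau$ let $(u_\theta,r_\theta)$ maximise $u$ subject to $u,r\ge0$ and $\sqrt\rho\,R_\theta(u,r)\le r$. Lemma \ref{scalar} shows that this point exists and is unique. Define the \emph{load}
\begin{equation}\label{load}
\Lambda(\theta,\gamma)=\inf_{s>0}\frac{H_\gamma(s)}{s^2},\qquad
H_\gamma(s)=R_{\theta/\sqrt\gamma}\Big(\sqrt\gamma\,u_\theta,\sqrt{\gamma r_\theta^2+s^2}\Big)^2 .
\end{equation}
It measures how many dimensions outside $S_1$ are needed per false point.

\begin{thm}[Larger neighbourhoods]\label{fixed}
In the shared basis model let $k/d\to\kappa(\theta)$, where $0\le\theta<\tau$. SSC corresponds to $\theta=0$.
\begin{itemize}
\item[(a)] If $\sum_{\ell\in I}\rho_\ell\Lambda(\theta,\gamma_\ell)>c_I$ for some $I$, then w.o.p.\ kSSC fails.
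\item[(b)] Suppose the sets $E_\ell\setminus E_1$ are disjoint, as they are when $L=2$. If $\rho_\ell\Lambda(\theta,\gamma_\ell)<c_{\{\ell\}}$ for every $\ell\ge2$, then w.o.p.\ kSSC succeeds.
\item[(c)] For every $\gamma\in(0,1)$ we have $\Lambda(\theta,\gamma)>q(\gamma)$. Furthermore $\Lambda(0,\gamma)=e\,q(\gamma)(1+O(\gamma/\tau^2))$ as $\tau^2/\gamma\to\infty$.
\end{itemize}
\end{thm}

\subsection{Segmentation}

Almost surely a representation of $x$ by true points uses at least $d$ of them, and these span $S_1$. So if kSSC succeeds at every point, grouping the points by the span of their supports recovers all labels. No assumption on the connectivity of the similarity graph is needed.

\section{Evaluation of the Thresholds}\label{effects}

In this section every subspace has dimension $d$ and carries $(\rho+o(1))d$ points. By symmetry, each conclusion holds for all data points at once. The limit $d\to\infty$ is always taken first.

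\subsection{Effect of subspace intersection}

Take two subspaces in the shared basis model with $S_1+S_2=\Real^D$ and $\gamma_2=\gamma$. Then $c_{\{2\}}=1-\gamma$.

\begin{thm}\label{two}
There is a unique solution $\rho=\rho_*(\gamma)$ of $\rho\,q(\gamma)=1-\gamma$. For $\rho<\rho_*$ every $k$ fails w.o.p., and for $\rho>\rho_*$ the choice $k=D$ succeeds w.o.p. For each $\eta\in(0,1)$ and all $\gamma$ sufficiently close to $1$, w.o.p.\ SSC
\[
\text{fails if }\ \rho<(1-\eta)e^{\gamma/(1-\gamma)}\rho_*,\qquad
\text{succeeds if }\ \rho>(1+\eta)e^{\gamma/(1-\gamma)}\rho_* .
\]
\end{thm}

Both thresholds grow rapidly as $\gamma\to1$, but the gap is visible at moderate overlap. At $\gamma=1/2$ the formulas give about $3.1d$ points per subspace for kSSC and about $8.5d$ for SSC.

\subsection{Effect of neighbourhood size}

One might expect accuracy to decline steadily as $k$ grows from $D$ to $N-1$. It does not.

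\begin{thm}\label{reentry}
In the same model, for every $\gamma$ sufficiently close to $1$ there is an interval of values of $\rho$ for which w.o.p.\ kSSC succeeds at $k=D$, fails at $k=\lfloor3D/2\rfloor$, succeeds at $k=2D$ and fails at $k=N-1$.
\end{thm}

\subsection{Effect of ambient dimension and number of subspaces}

The gain does not depend on a shared basis. Consider the fully random model of \cite{SC}, in which the subspaces are independent and uniformly distributed. Let $d/D\to\gamma\in(0,1)$ and put
\[
L_*=\frac{1-\gamma}{\gamma\rho\,q(\gamma)} .
\]

\begin{thm}\label{random}
In the fully random model:
\begin{itemize}
\item[(a)] W.o.p.\ kSSC with $k=D$ succeeds if $L-1<L_*$ and fails if $L-1>L_*$.
\item[(b)] Let $0<\eta<1/e$ and $\rho\ge\rho_0(\gamma,\eta)$. W.o.p.\ SSC succeeds if $L-1\le(1/e-\eta)L_*$ and fails if $L-1\ge(1/e+\eta)L_*$.
\end{itemize}
\end{thm}

\section{Conclusion}\label{conclusion}

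In two standard random models, discarding distant points strictly enlarges the range in which $\ell_1$ self-expression identifies the subspaces. In the shared basis model the smallest feasible neighbourhood is optimal. These results concern noise free data and the equality constrained program. We make no claim for arbitrary arrangements of subspaces, and the best $k$ under noise remains open.

\begin{thebibliography}{99}
\bibitem{EV} E. Elhamifar, R. Vidal, Sparse subspace clustering: algorithm, theory, and applications, IEEE Trans. Pattern Anal. Mach. Intell. 35 (2013).
\bibitem{TGG} S. Tierney, Y. Guo, J. Gao, Efficient sparse subspace clustering by nearest neighbour filtering, arXiv:1704.03958.
\bibitem{SC} M. Soltanolkotabi, E. J. Cand\`es, A geometric analysis of subspace clustering with outliers, Ann. Statist. 40 (2012).
\bibitem{HB} R. Heckel, H. B\"olcskei, Robust subspace clustering via thresholding, IEEE Trans. Inform. Theory 61 (2015).
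\bibitem{SEC} M. Soltanolkotabi, E. Elhamifar, E. J. Cand\`es, Robust subspace clustering, Ann. Statist. 42 (2014).
\bibitem{WX} Y.-X. Wang, H. Xu, Noisy sparse subspace clustering, J. Mach. Learn. Res. 17 (2016).
\bibitem{Kaba} M. D. Kaba, C. You, D. P. Robinson, E. Mallada, R. Vidal, A nullspace property for subspace-preserving recovery, ICML (2021).
\bibitem{HAB} R. Heckel, E. Agustsson, H. B\"olcskei, Neighborhood selection for thresholding-based subspace clustering, arXiv:1403.3438.
\bibitem{HM} M. Hardt, A. Moitra, Algorithms and hardness for robust subspace recovery, COLT (2013).
\bibitem{LZ} G. Lerman, T. Zhang, The sharp phase transition of Tyler's M-estimator for robust subspace recovery, arXiv:2606.06782.
\bibitem{Gordon} Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985).
\bibitem{Stojnic} M. Stojnic, Regularly random duality, arXiv:1303.7295.
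\bibitem{TOH} C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, COLT (2015).
\bibitem{ABGVH} D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, B. Hassibi, A novel Gaussian min-max theorem and its applications (2025).
\bibitem{Stojnic2} M. Stojnic, Exact objectives of random linear programs and mean widths of random polyhedrons, arXiv:2403.03637.
\bibitem{BOT} M. Bakhshi, J. Ostrowski, K. Tikhomirov, On the optimal objective value of random linear programs, arXiv:2401.17530.
\bibitem{LO} R. Lata{\l}a, K. Oleszkiewicz, Gaussian measures of dilatations of convex symmetric sets, Ann. Probab. 27 (1999).
\end{thebibliography}

\appendix
\renewcommand{\thethm}{\Alph{section}.\arabic{thm}}

\section{Analysis of the Load}

The function $R_\theta(u,r,b)$ is jointly continuous. It is convex and positively homogeneous in $(u,r,b)$, and $1$-Lipschitz in each of these variables. Since $\E[\xi^2\mid|\xi|>\theta]\ge1$,
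\begin{equation}\label{lower}
R_\theta(u,r,b)\ge\sqrt{\Psi(\theta)(u^2+r^2)}-b .
\end{equation}
Gaussian integration by parts gives, for $r>0$,
\begin{equation}\label{heat}
\frac{\partial R_\theta(u,r)^2}{\partial(r^2)}=\Prob(|\xi|>\theta,\ |u\xi+rG|>1).
\end{equation}
Write $\Delta(u,r)=\sqrt\rho\,R_\theta(u,r)-r$ for $u,r\ge0$.

\begin{lem}\label{scalar}
Let $0\le\theta<\tau$. Then $\Delta(u,r)\ge c(u+r)-C$ for some $c,C>0$, and $0<u_\theta<\infty$. The function $\Delta(u_\theta,\cdot)$ is nonnegative and has a unique zero $r_\theta>0$. For each $0\le u<u_\theta$ there is an $r$ with $\Delta(u,r)<0$. The last statement also holds for $\theta=\tau$ if we set $u_\tau=\infty$.
\end{lem}
\begin{proof}
The growth bound follows from \eqref{lower} and $\rho\Psi(\theta)>1$, so $\{\Delta\le0\}$ is compact. For small $r_0>0$ we have $\Delta(0,r_0)<0$. This gives $u_\theta>0$ and, by convexity, the claim for $u<u_\theta$. Maximality of $u_\theta$ gives $\Delta(u_\theta,\cdot)\ge0$. The zeros of this convex function form a compact interval, which omits $0$ because $R_\theta(u_\theta,0)>0$. A Gaussian convolution is real analytic in its width, so $\rho R_\theta(u_\theta,r)^2-r^2$ is analytic for $r>0$. Hence the interval is a point.

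For $\theta=\tau$ use $(|y|-1)_+^2\le y^2-2|y|+1$ and $\E|a+rG|\ge r\E|G|$ to get
\[
\rho R_\tau(u,r)^2\le r^2+u^2\E[\xi^2\mid|\xi|>\tau]+1-2r\E|G| .
\]
This is less than $r^2$ for large $r$.
\end{proof}

We now need the dilation inequality for two slabs.

\begin{lem}\label{slabs}
Let $Z$ be standard Gaussian in $\Real^2$, let $n,n'$ be unit vectors and let $a,b\ge0$. Put $A=\{z:|\ip zn|>a,\ |\ip z{n'}|>b\}$. If $\Prob(Z\in A)\ge\Psi(\tau)$, then $\Prob(\sqrt\gamma Z\in A)\ge\Psi(\tau/\sqrt\gamma)$ for all $\gamma\in(0,1)$.
\end{lem}
\begin{proof}
Let $4m(t)$ be the total angle that $A$ occupies on the circle of radius $t$. We first show that the continuous function $t\cos m(t)$ is nondecreasing. For $t\le\max(a,b)$ we have $m=0$. For larger $t$ put $\alpha=\arccos(a/t)$ and $\beta=\arccos(b/t)$, and let $\omega\in[0,\pi/2]$ be the angle between the lines through $n$ and $n'$. Intersecting the arcs gives
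\[
2m=\min\{2\alpha,2\beta,(\alpha+\beta-\omega)_+\}+(\alpha+\beta+\omega-\pi)_+ .
\]
When the second term is positive the first equals $\alpha+\beta-\omega$. So $m\le\min(\alpha,\beta)$, and $m$ is piecewise one of
\[
0,\quad\alpha,\quad\beta,\quad(\alpha+\beta-\omega)/2,\quad\alpha+\beta-\pi/2 .
\]
Now $t\alpha'=\cot\alpha$ and $t\beta'=\cot\beta$. It follows that $tm'\le\cot m$ wherever $m>0$. In the fourth case this uses $m\le\min(\alpha,\beta)$. In the fifth it uses $\tan y+\tan y'\le\tan(y+y')$ for $y=\pi/2-\alpha$ and $y'=\pi/2-\beta$, whose sum is $\pi/2-m$. Therefore $(t\cos m)'\ge0$.

The corresponding function $m_0$ for the set $\{|z_1|>\tau\}$ satisfies $t\cos m_0(t)=\min(t,\tau)$. Hence there is $t_0\in(0,\infty]$ such that $m\ge m_0$ below $t_0$ and $m\le m_0$ above it. If $t_0=\infty$ we are done. Otherwise let $p(t)$ be the ratio of the densities of $\|\sqrt\gamma Z\|$ and $\|Z\|$. It is decreasing, so
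\[
\E\big[(m-m_0)(\|Z\|)\,p(\|Z\|)\big]\ge p(t_0)\,\E\big[(m-m_0)(\|Z\|)\big]\ge0 .
\]
The left side is $\frac\pi2\big(\Prob(\sqrt\gamma Z\in A)-\Psi(\tau/\sqrt\gamma)\big)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}(c)]
Write $R(r)=R_\theta(u_\theta,r)$ and $A_r=\{z:|z_1|>\theta,\ |u_\theta z_1+rz_2|>1\}$. By Lemma \ref{scalar} the convex function $R$ lies above the line $r/\sqrt\rho$ and touches it at $r_\theta$. So for $r\ge r_\theta$, \eqref{heat} gives
\[
\Prob(Z\in A_r)=\frac{R(r)}{r}\,R'(r)\ge\frac1\rho=\Psi(\tau),
\]
with equality at $r_\theta$. Apply \eqref{heat} again, and then Lemma \ref{slabs} with $r^2=r_\theta^2+s^2/\gamma$:
\[
\frac{\partial H_\gamma(s)}{\partial(s^2)}=\Prob(\sqrt\gamma Z\in A_r)\ge q(\gamma).
\]
Thus $H_\gamma(s)\ge H_\gamma(0)+q(\gamma)s^2$, with $H_\gamma(0)>0$. Also $H_\gamma(s)/s^2\to\Psi(\theta/\sqrt\gamma)>q(\gamma)$ as $s\to\infty$. Together these give $\Lambda(\theta,\gamma)>q(\gamma)$.

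For $\theta=0$ the equality at $r_\theta$ reads $u_0^2+r_0^2=\tau^{-2}$. Put $\varphi(v)=\E(\sqrt v|G|-1)_+^2$, which is increasing and convex because $\varphi'(v)=\Psi(v^{-1/2})$. Then
\[
\Lambda(0,\gamma)=\Lambda_0(\tau/\sqrt\gamma),\qquad\text{where}\quad\Lambda_0(a)=\inf_{s>0}\varphi(a^{-2}+s^2)/s^2 .
\]
Substitute $a^{-2}+s^2=b^{-2}$ and $y=(a^2-b^2)/2$. The standard tail expansions are $\Psi(b)=\sqrt{2/\pi}\,b^{-1}e^{-b^2/2}(1+O(b^{-2}))$ and $\E(|G|-b)_+^2=2b^{-2}\Psi(b)(1+O(b^{-2}))$. For $a/2\le b<a$ they give
\[
\frac{\varphi(b^{-2})}{s^2}=\Psi(a)\,\frac{a^3}{b^3}\,\frac{e^y}{y}\,\big(1+O(a^{-2})\big).
\]
For $b<a/2$ the left side is at least $\E(|G|-a/2)_+^2$, which exceeds $e\Psi(a)$ for large $a$. Since $e^y/y$ has minimum $e$ at $y=1$, we obtain $\Lambda_0(a)=e\Psi(a)(1+O(a^{-2}))$.
\end{proof}

\section{Analysis of False Connections}

\subsection{Gaussian tools}

We use the following form of Gordon's theorem; see \cite{TOH} for the passage from finite to compact index sets.

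\begin{thm}[\cite{Gordon}]\label{gordon}
Let $X_{w,p}$ and $Y_{w,p}$ be continuous centred Gaussian processes on a product of compact sets. Suppose $\E X_{w,p}X_{w',p'}\ge\E Y_{w,p}Y_{w',p'}$, with equality when $w=w'$. Then for continuous $\psi$ and real $t$,
\[
\Prob\big(\min_w\max_p(X+\psi)<t\big)\le\Prob\big(\min_w\max_p(Y+\psi)<t\big).
\]
\end{thm}

\begin{lem}\label{feas}
For $\ell=1,\dots,J$ fix vectors $y_\ell$ and linear maps $B_\ell$. Let the matrices $A_\ell$ and vectors $g'_\ell,h_\ell$ be independent and standard Gaussian, of matching sizes. Fix $b\ge0$ and a nonempty closed set $W$. Let $\mathcal F$ be the event that some $w\in W$ has $\|y_\ell+A_\ell B_\ell w\|_\infty\le b$ for all $\ell$. Let $\mathcal D_\ell(s)$ be the Euclidean distance from $y_\ell+sg'_\ell$ to the cube $\{\|\cdot\|_\infty\le b\}$. Then
\begin{itemize}
\item[(i)] $\Prob(\mathcal F)\le2^J\,\Prob\big(\exists w\in W\ \forall\ell:\ \mathcal D_\ell(\|B_\ell w\|)\le|\ip{h_\ell}{B_\ell w}|\big)$;
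\item[(ii)] if $W$ is convex, $\Prob(\mathcal F^c)\le2^J\,\Prob\big(\nexists w\in W\ \forall\ell:\ \mathcal D_\ell(\|B_\ell w\|)\le\ip{h_\ell}{B_\ell w}\big)$.
\end{itemize}
\end{lem}
\begin{proof}
By intersecting with increasing balls we may assume that $W$ is compact. Let each $p_\ell$ range over the unit ball and let $\zeta_\ell$ be further independent standard Gaussians. Put
\begin{align*}
\psi&=\sum_\ell\big(\ip{p_\ell}{y_\ell}-b\|p_\ell\|_1\big),\\
X&=\sum_\ell\big(\ip{p_\ell}{A_\ell B_\ell w}+\zeta_\ell\|p_\ell\|\|B_\ell w\|\big),\\
Y&=\sum_\ell\big(\|B_\ell w\|\ip{p_\ell}{g'_\ell}-\|p_\ell\|\ip{h_\ell}{B_\ell w}\big).
\end{align*}
The difference of the covariances is
\[
\sum_\ell\big(\|p_\ell\|\|p'_\ell\|-\ip{p_\ell}{p'_\ell}\big)\big(\|B_\ell w\|\|B_\ell w'\|-\ip{B_\ell w}{B_\ell w'}\big)\ge0,
\]
and it vanishes if $w=w'$ or $p=p'$. The distance from $y$ to the cube is $\max_{\|p\|\le1}(\ip py-b\|p\|_1)$. So $\mathcal F=\{\Phi\le0\}$, where $\Phi$ is $\min_w\max_p(X+\psi)$ evaluated at $\zeta=0$. Write $\Phi'=\min_w\max_p(Y+\psi)$.

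Restrict to the event that all $\zeta_\ell\le0$ and let $t\downarrow0$ in Theorem \ref{gordon}. This gives $2^{-J}\Prob(\Phi\le0)\le\Prob(\Phi'\le0)$, and $\Phi'\le0$ implies the event in (i).

For (ii), exchange the minimum and maximum in $\Phi$ by the minimax theorem. Restrict to all $\zeta_\ell\ge0$ and apply Theorem \ref{gordon} to $-X,-Y,-\psi$ with $p$ as the outer index. This gives
\[
2^{-J}\Prob(\Phi>0)\le\Prob\big(\max_p\min_w(Y+\psi)>0\big)\le\Prob(\Phi'>0).
\]
Finally, any $w$ satisfying the inequalities in (ii) makes $\Phi'\le0$.
\end{proof}

\begin{lem}\label{lln}
Let $Z_1,\dots,Z_n$ be independent standard Gaussians in $\Real^3$, with $n$ of order $d$. Fix $\theta$ and $\epsilon>0$. W.o.p., for all $v\in\Real^3$ and $b\ge0$,
\[
\bigg|\Big(\frac1n\sum_{j:|Z_{j1}|>\theta}(|\ip v{Z_j}|-b)_+^2\Big)^{1/2}-R_\theta\Big(v_1,\sqrt{v_2^2+v_3^2},b\Big)\bigg|\le\epsilon(\|v\|+b).
\]
\end{lem}
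\begin{proof}
By homogeneity take $\|v\|+b=1$. Both terms are Lipschitz in $(v,b)$ with an absolute constant as soon as $\sum_j\|Z_j\|^2\le4n$, which holds w.o.p. On a fixed finite net the claim follows from Bernstein's inequality.
\end{proof}

By homogeneity and uniform continuity of $R$, a small change in $\theta$, or a small relative change in $(v,b)$, produces an error of the same form.

\subsection{The dual certificate}

Let $d_\ell=\dim S_\ell$, let $P_\ell$ be the projection onto $S_\ell$, and set $\gamma_1=1$. This subsection also applies to the fully random model, with $\gamma_\ell=\gamma$ for $\ell\ge2$. Write each data point $x_j\ne x$ of $S_\ell$ as $g_j/\|g_j\|$, with $g_j$ standard Gaussian in $S_\ell$, and put
\[
a_j=\sqrt{d/d_\ell}\;g_j,\qquad\xi_j=\ip{g_j}{P_\ell x}/\|P_\ell x\| .
\]
The $\xi_j$ are independent standard Gaussians. Limits of random quantities below mean that each fixed tolerance is met w.o.p.

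By concentration, $\|g_j\|/\sqrt{d_\ell}\to1$ uniformly in $j$ and $(d/d_\ell)\|P_\ell x\|^2\to\gamma_\ell$. Thus $\sqrt d\ip{x}{x_j}=(\sqrt{\gamma_\ell}+o(1))\xi_j$. Since $\kappa$ is strictly decreasing, binomial tail bounds give two facts.

First, the $d$-th true neighbour is preceded by $(\rho_\ell q(\gamma_\ell)+o(1))d$ points of $S_\ell$. Its rank $k_0$ is therefore $(\kappa(\tau)+o(1))d$.

Second, let $k/d\to\kappa(\theta)$ and fix $\delta>0$. Consider the constraints on a vector $y$,
\begin{equation}\label{constraints}
\sqrt d\,|\ip{x_j}{y}|\le1\qquad(j\in\Omega_k).
\end{equation}
W.o.p., within each subspace $S_\ell$, they imply the \emph{outer system}, and they are implied with strict inequality by the \emph{inner system}:
\begin{align*}
\text{outer:}\quad&|\ip{a_j}{y}|\le1+\delta\quad\text{whenever }|\xi_j|>\theta/\sqrt{\gamma_\ell}+\delta,\\
\text{inner:}\quad&|\ip{a_j}{y}|\le1-\delta\quad\text{whenever }|\xi_j|>\theta/\sqrt{\gamma_\ell}-\delta .
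\end{align*}

Almost surely any $d$ data points of $S_1$ are linearly independent. So kSSC fails for $k<k_0$. For $k\ge k_0$, let $\nu\in S_1$ maximise $\ip x\nu$ subject to \eqref{constraints} for the true neighbours. Write $\nu=ux+v$ with $v\perp x$.

\begin{lem}\label{cert}
Almost surely $\nu$ is unique. If no $y\in\nu+S_1^\perp$ satisfies \eqref{constraints} for the false neighbours, then kSSC fails. If some such $y$ satisfies them strictly, then kSSC succeeds.
\end{lem}
\begin{proof}
Up to scale, the dual of \eqref{kssc} maximises $\ip xy$ subject to \eqref{constraints}. An optimal representation by true neighbours has a support spanning $S_1$, so complementary slackness determines $\nu$. Suppose this representation also minimises \eqref{kssc}. Then any dual optimum $y$ has $\ip xy=u$, and $P_1y$ satisfies the true constraints, so $P_1y=\nu$. Conversely, a strictly feasible $y$ as in the statement is dual optimal. Complementary slackness then forces all false coefficients to vanish.
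\end{proof}

\begin{lem}\label{dual}
Let $k/d\to\kappa(\theta)$. If $\theta<\tau$, then $(u,\|v\|)\to(u_\theta,r_\theta)$. If $\theta=\tau$, then for each constant $K$, w.o.p.\ either $k<k_0$ or $u\ge K$.
\end{lem}
\begin{proof}
Condition on $x$ and the $\xi_j$. For fixed $u'$, apply Lemma \ref{feas} with one block to the inner or outer system of the true points. The unknown is $v'\in S_1\cap x^\perp$, and $y=u'x+v'$. Put $r=\|v'\|$. By Lemma \ref{lln}, for any $\epsilon>0$ and small enough $\delta$, w.o.p.
\[
\big|\mathcal D(r)-r\|h\|-\sqrt d\,\Delta(u',r)\big|\le\epsilon\sqrt d\,(1+r)\qquad\text{for all }r\ge0 .
\]
If $u'<u_\theta$, choose $r$ with $\Delta(u',r)<0$ and use $v'=rh/\|h\|$ in Lemma \ref{feas}(ii). This gives $u\ge u'$ w.o.p.\ and settles the case $\theta=\tau$.

Now let $\theta<\tau$ and fix $\eta>0$. For small $\eta'>0$, Lemma \ref{scalar} gives a $c>0$ such that $\Delta(u',r)\ge c(1+r)$ in two cases:
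\[
u'=u_\theta+\eta',\ r\ge0,\qquad\text{and}\qquad u'=u_\theta-\eta',\ |r-r_\theta|\ge\eta .
\]
By Lemma \ref{feas}(i), w.o.p.\ no feasible vector is of either type. The feasible set is closed under shrinking towards $0$. Hence $|u-u_\theta|\le\eta'$, and $\|v\|(u_\theta-\eta')/u$ is within $\eta$ of $r_\theta$.
\end{proof}

\subsection{Proofs of the central theorems}

\begin{proof}[Proof of Theorem \ref{fixed}(a) and (b)]
The vector $\nu$ depends on the false points only through the number of true neighbours. It is therefore one of at most $N_1$ candidates determined by the points of $S_1$. For each candidate, $(x,v/\|v\|)$ is a uniformly random orthonormal pair in $S_1$, by rotation invariance. So the Gram matrix of its image under $\sqrt{d/d_\ell}\,P_\ell$ tends to $\gamma_\ell$ times the identity, simultaneously for all candidates.

Condition on the points of $S_1$. By Lemma \ref{dual} and a union bound, it suffices to treat a fixed candidate for which these Gram matrices and $(u,\|v\|)$ are within a small tolerance of their limits. The estimates below are uniform over such candidates.

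For $w\in S_1^\perp$ put $B_\ell w=\sqrt{d/d_\ell}\,P_\ell w$, a vector with coordinates in $E_\ell\setminus E_1$. For a point of $S_\ell$,
\[
\ip{a_j}{\nu+w}=\ip{a_j}{\nu}+\ip{g_j}{B_\ell w}.
\]
Both $\xi_j$ and the first term depend only on the coordinates of $g_j$ in $E_\ell\cap E_1$. After conditioning on these, Lemma \ref{feas} applies to the inner and outer systems with $W=S_1^\perp$.

In Lemma \ref{lln}, let $Z_j$ consist of the two coordinates of $g_j$ in the Gram--Schmidt basis of $(P_\ell x,P_\ell v)$ and an entry of $g'_\ell$. For small enough $\delta$ and tolerance, w.o.p.\ $\mathcal D_\ell(s)/\sqrt d$ differs from $\sqrt{\rho_\ell H_{\gamma_\ell}(s)}$ by an arbitrarily small multiple of $1+s$. Also $H_{\gamma_\ell}(s)\ge c(1+s)^2$, by the proof of part (c). So for any $\epsilon>0$ we can arrange that w.o.p.
\begin{equation}\label{dist}
1-\epsilon\le\frac{\mathcal D_\ell(s)^2}{d\rho_\ell H_{\gamma_\ell}(s)}\le1+\epsilon\qquad\text{for all }s\ge0 .
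\end{equation}

For (b), choose $s_\ell$ with $\rho_\ell H_{\gamma_\ell}(s_\ell)<c_{\{\ell\}}s_\ell^2$. By disjointness there is a $w$ with $B_\ell w=s_\ell h_\ell/\|h_\ell\|$ for every $\ell$. Since $\|h_\ell\|^2/d\to c_{\{\ell\}}$, w.o.p.\ this $w$ satisfies the inequalities in Lemma \ref{feas}(ii). So the inner system is solvable w.o.p., and Lemma \ref{cert} gives success.

For (a), keep only the blocks $\ell\in I$. Any $w$ satisfying the inequalities in Lemma \ref{feas}(i) has $B_\ell w\ne0$ and, by \eqref{load} and \eqref{dist},
\begin{equation}\label{need}
\sum_{\ell\in I}\frac{\ip{h_\ell}{B_\ell w}^2}{\|B_\ell w\|^2}\ge(1-\epsilon)\,d\sum_{\ell\in I}\rho_\ell\Lambda(\theta,\gamma_\ell).
\end{equation}
Partition $\bigcup_{\ell\in I}E_\ell\setminus E_1$ into at most $2^L$ cells $C$ according to membership of the sets $E_\ell$. Let $w_C$ be the restriction of $w$ to $C$, normalised if nonzero. Let $M_C$ be the Gaussian matrix whose columns are the restrictions to $C$ of the $h_\ell$ with $\ell\in I$ and $C\subseteq E_\ell$. It has $|C|$ rows and at most $L$ columns, so $\|M_C\|^2\le|C|+o(d)$. By the Cauchy--Schwarz inequality, the left side of \eqref{need} is at most
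\[
\sum_{\ell\in I}\ \sum_{C\subseteq E_\ell}\ip{h_\ell}{w_C}^2\le\sum_C\|M_C\|^2\le(c_I+o(1))\,d
\]
for every $w$. For small $\epsilon$ this contradicts \eqref{need}. So w.o.p.\ the outer system has no solution, and Lemma \ref{cert} gives failure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{best}]
(a) W.o.p., for every $I$, the false points of $\Omega_{k_0}$ from the subspaces in $I$ number fewer than $|\bigcup_{\ell\in I}E_\ell\setminus E_1|$. By Hall's marriage theorem, the false neighbours can be matched to distinct coordinates outside $E_1$, each in its own set $E_\ell$. For any set of points with such a matching, the corresponding minor is a nonzero polynomial in the Gaussian entries. So almost surely every such set is linearly independent modulo $S_1$. No representation of $x$ from $\Omega_{k_0}$ can then use a false point. Hence $k_{\min}=k_0$ and kSSC succeeds.

If $L=2$ and $S_1+S_2=\Real^D$, the hypothesis gives $k_0\le D$ w.o.p. Then $\Omega_D$ has at most $D-d=|E_2\setminus E_1|$ false points, and the same argument applies.

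(b) First suppose that $k/d$ converges. If the limit is below $\kappa(\tau)$, then $k<k_0$ w.o.p. If it is above, parts (a) and (c) of Theorem \ref{fixed} give failure.

Suppose it equals $\kappa(\tau)$. By Lemma \ref{dual} we may assume that $\|\nu\|$ exceeds any given constant. Divide the outer system by $\|\nu\|$, so that $\nu$ becomes a unit vector and $b$ becomes arbitrarily small. Lemma \ref{lln} and \eqref{lower} now give
\[
\mathcal D_\ell(s)^2\ge(1-\epsilon)\,d\rho_\ell\,q(\gamma_\ell)(\gamma_\ell+s^2)\qquad\text{for all }s\ge0,
\]
uniformly in the direction of $(u,\|v\|)$. So \eqref{need} holds with $q(\gamma_\ell)$ in place of $\Lambda(\theta,\gamma_\ell)$, and the preceding proof again gives failure w.o.p.

These arguments apply along any subsequence of dimensions. Every sequence $k(d)<N$ has a subsequence along which $k/d$ converges. Therefore $\max_k\Prob(\text{kSSC does not fail at }k)=O(d^{-A})$ for every $A$. A union bound over $k$ completes the proof.
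\end{proof}

\section{Analysis of the Thresholds}

Let $\chi=-\Psi'/\Psi$. This function is increasing, with $\chi(t)=t+O(1/t)$ and $\chi'(t)=1+O(t^{-2})$. Put
\[
f(t)=\log\frac{\Psi(t)}{\Psi(t/\sqrt\gamma)}=\int_t^{t/\sqrt\gamma}\chi(y)\,dy ,
\]
so that $\rho\,q(\gamma)=e^{-f(\tau)}$. The function $f$ increases from $0$ to $\infty$. Uniformly for $\gamma\in[1/2,1)$ we have $f(t)\le C(1-\gamma)(1+t^2)$ and, as $t\to\infty$,
\begin{equation}\label{fprime}
f'(t)=\int_1^{1/\sqrt\gamma}\big(\chi(\sigma t)+\sigma t\chi'(\sigma t)\big)\,d\sigma=\frac{1-\gamma}{\gamma}\,\chi(t)\big(1+O(t^{-2})\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{two}]
Define $\tau_*$ by $f(\tau_*)=-\log(1-\gamma)$ and put $\rho_*=1/\Psi(\tau_*)$. The claims about $\rho_*$ follow from Theorem \ref{best}. By Theorem \ref{fixed}, SSC succeeds or fails according as
\[
f(\tau)-f(\tau_*)-\log\big(\Lambda(0,\gamma)/q(\gamma)\big)
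\]
is positive or negative. This quantity is negative for $\tau\le\tau_*$. As $\gamma\to1$, the bound on $f$ gives $(1-\gamma)\tau_*^2\to\infty$. For $\tau>\tau_*$, \eqref{fprime} and Theorem \ref{fixed}(c) show that the quantity equals
\[
\frac{1-\gamma}{\gamma}\big(1+O(\tau_*^{-2})\big)\log\frac{\rho}{\rho_*}-1+O(\tau_*^{-2}).
\]
Its sign therefore changes at $\log(\rho/\rho_*)=\gamma/(1-\gamma)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reentry}]
Write $q=q(\gamma)$ and choose $\rho$ so that $\rho q=(1-\gamma)/\mu$, where $\mu\in[1,2]$. By Theorem \ref{fixed}, kSSC succeeds if $\Lambda/q<\mu$ and fails if $\Lambda/q>\mu$.

Consider any sequence of pairs $(\gamma,\mu)$ with $\gamma\to1$, so that $\tau\to\infty$. For $\beta\in\{3/2,2\}$, the choice $k=\lfloor\beta D\rfloor$ corresponds to the $\theta\in(0,\tau)$ with $\kappa(\theta)=\beta(2-\gamma)$. Since $1\le\rho\Psi(\theta)\le4$, we have $\theta\to\infty$, and \eqref{fprime} gives $f(\tau)-f(\theta)\to0$. Hence $\rho\Psi(\theta/\sqrt\gamma)\to0$ and
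\[
\rho\Psi(\theta)\to\beta,\qquad\Psi(\theta/\sqrt\gamma)/q\to\beta .
\]
Put $M(U,r)=\E(|U+rG|-1)_+^2$. Conditionally on $|\xi|>t$, the ratio $|\xi|/t$ tends to $1$ in mean square as $t\to\infty$. So, uniformly in $U,r\ge0$,
\[
R_t(U/t,r)/\sqrt{\Psi(t)}=\sqrt{M(U,r)}+o(1)\,U .
\]
Because $\sqrt M\ge\sqrt{U^2+r^2}-1$ and $\beta>1$, the pairs $(\theta u_\theta,r_\theta)$ are bounded. Pass to a subsequence with limit $(U,r)$. By Lemma \ref{scalar},
\begin{equation}\label{limit}
\beta M(U,y)\ge y^2\quad\text{for all }y\ge0,\quad\text{with equality at }y=r .
\end{equation}
Also, uniformly in $s$,
\begin{equation}\label{Hlimit}
\sqrt{H_\gamma(s)/q}=\sqrt{\beta M\big(U,\sqrt{r^2+s^2}\big)}+o(1)(1+s).
\end{equation}
Note that as $y\to0$, the ratio $M(U,y)/y^2$ tends to $0$ if $U<1$ and to $1/2$ if $U=1$.

Let $\beta=3/2$. Then \eqref{limit} forces $U>1$, and so $r>0$. The ratio $\beta M(U,\sqrt{r^2+s^2})/s^2$ is at least $1+r^2/s^2$ and tends to $3/2$ as $s\to\infty$. Its infimum therefore exceeds $1$. Since $r>0$, the error in \eqref{Hlimit} is uniformly small relative to the main term, so $\Lambda/q$ tends to this infimum. The sequence was arbitrary. Hence there is $\mu_0\in(1,2)$ such that $\Lambda/q\ge\mu_0$ for all $\mu\in[1,2]$ and all $\gamma$ close to $1$.

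Let $\beta=2$. Then \eqref{limit} forces $U\ge1$. For such $U$ we have $2M(U,r)>r^2$ unless $(U,r)=(1,0)$, so the limit must be $(1,0)$. Now \eqref{Hlimit} gives
\[
\limsup\Lambda/q\le\inf_{s>0}2M(1,s)/s^2=1 .
\]

Finally let $\mu$ range over a closed subinterval of $(1,\mu_0)$. For $\gamma$ close to $1$ we obtain failure at $\lfloor3D/2\rfloor$ and success at $2D$. Theorem \ref{best}(a) gives success at $D$. SSC fails because $\Lambda(0,\gamma)/q\to e>\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Write $J=L-1$.

(a) Here $k_0/d\to1+J\rho\,q(\gamma)$. So w.o.p.\ $k_0>D$ if $J>L_*$, which gives failure, and $k_0<D$ if $J<L_*$. In the second case $\Omega_D$ contains at most $D-d$ false points. For any fixed set of that many false points, its parts from the different subspaces span independent uniformly random subspaces of total dimension at most $D-d$. So almost surely the span of every such set meets $S_1$ only in $0$. The false terms of any representation of $x$ therefore sum to zero, and a minimiser omits them.

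(b) The vector $\nu$ does not depend on the false points, and $\|\nu\|\to1/\tau$ by Lemma \ref{dual}. Adding subspaces only adds constraints in Lemma \ref{cert}. It therefore suffices to treat $J=\lceil(1/e+\eta)L_*\rceil$ and $J=\lfloor(1/e-\eta)L_*\rfloor$. As $\rho\to\infty$, $L_*$ grows exponentially in $\tau^2$, so $\tau^2/\sqrt J\to0$. For any $\gamma'=\gamma+O(J^{-1/2})$ the expansion of $\Lambda_0$ then gives
\begin{equation}\label{ratio}
\frac{J\rho\,\gamma'\Lambda_0(\tau/\sqrt{\gamma'})}{1-\gamma}=(1+o(1))\,\frac{eJ}{L_*}\qquad(\rho\to\infty).
\end{equation}

Now fix a large $\rho$ and let $d\to\infty$. Conditionally on the subspaces and the points of $S_1$, apply Lemma \ref{feas} with $W=\nu+S_1^\perp$, $B_\ell=P_\ell$, $y_\ell=0$ and $b=1\pm\delta$. By Lemma \ref{lln}, for any $\epsilon>0$ and small $\delta$, w.o.p.
\[
|\mathcal D_\ell(s)^2/d-\rho\varphi(s^2)|\le\epsilon(1+s^2)\qquad\text{for all }s\ge0 .
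\]
Each $h_\ell$ is standard Gaussian in $S_\ell$. Unconditionally these vectors are rotation invariant in $\Real^D$, and independent of each other and of $(S_1,\nu)$. Hence $\ip{h_\ell}{\nu}=o(\sqrt d)$. Their projections $h_\ell^\perp$ onto $S_1^\perp$ have Gram matrix $d((1-\gamma)\mathrm{Id}+o(1))$.

\emph{Failure.} For a fixed unit vector $y$, concentration on the sphere shows that $J^{-1}\sum_{\ell\ge2}\|P_\ell y\|^2$ deviates from $d/D$ by more than $t$ with probability at most $2e^{-cJDt^2}$. Take a union bound over a $1/4$-net of size $9^D$. W.o.p.\ the least eigenvalue of $J^{-1}\sum_{\ell\ge2}P_\ell$ is then at least $\gamma'=\gamma-C/\sqrt J$, where $C$ is absolute.

Suppose $\nu+w$ satisfies the inequalities in Lemma \ref{feas}(i). Square them, sum over $\ell$ and apply Jensen's inequality to $\varphi$. This gives
\[
J\rho\,\varphi\big(\gamma'\tau^{-2}+\gamma'\|w\|^2\big)\le(1-\gamma)\|w\|^2+\epsilon'(1+\|w\|^2),
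\]
where $\epsilon'$ can be made arbitrarily small. The left side is at least $c'(1+\|w\|^2)$ for some $c'>0$ independent of $\epsilon'$. It is also at least $J\rho\gamma'\Lambda_0(\tau/\sqrt{\gamma'})\|w\|^2$. For the larger value of $J$ the ratio \eqref{ratio} exceeds $1$, so we have a contradiction. Thus SSC fails w.o.p.

\emph{Success.} Let $\sqrt{\gamma'}=\sqrt\gamma+J^{-1/2}$. For the smaller value of $J$ the ratio \eqref{ratio} is below $1$. So there is a $t>0$ with
\[
J\rho\,\varphi\big(\gamma'(\tau^{-2}+t^2)\big)<(1-\gamma)t^2 .
\]
Put $w_\ell=t\,h_\ell^\perp/\sqrt{J(1-\gamma)d}$ and $y=\nu+\sum_{\ell\ge2}w_\ell$. Then $\ip{h_\ell}{y}/\sqrt d\to t\sqrt{(1-\gamma)/J}$. The vector $y-w_\ell$ is independent of $S_\ell$, so
\[
\|P_\ell y\|\le\sqrt{\gamma(\tau^{-2}+t^2)}+t/\sqrt J+o(1)\le\sqrt{\gamma'(\tau^{-2}+t^2)}+o(1).
\]
Therefore w.o.p.\ $y$ satisfies the inequalities in Lemma \ref{feas}(ii), and Lemma \ref{cert} gives success.
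\end{proof}

\end{document}
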